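# The Sharp Noise Threshold for Global Convergence of Discrete Double-Bracket Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cayley double-bracket iteration of Li and Feng recovers an eigenbasis from observations $C_k=C_{\rm sig}+\sigma_k^2I+E_k$. Without noise it converges from almost every initialization. With noise, its global guarantee requires a threshold that depends on the initialization. We determine the best threshold that does not. Let $g$ be the spectral gap and $\kappa g$ the norm of the trace-free signal. For every large $\kappa$ and every certified step size, we construct a signal and periodic noise of size $O(g\kappa^{-8/3})$ that create an attracting periodic orbit far from every eigenbasis. This is well below the level $g\kappa^{-2}$ at which local input-to-state stability is certified. Conversely, for step sizes up to a constant fraction of the certified bound, almost every initialization reaches the stability domain under any fixed noise sequence of size $c\,g\kappa^{-8/3}$. The exponent $8/3$ is therefore exact.

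## 1 Introduction

Streaming eigendecomposition needs two guarantees: the iterate should reach a neighborhood of the eigenbasis, and it should remain there. For the Cayley iteration with generator $[A,\operatorname{diag}A]$, Li and Feng [1] prove the second for noise of order $g\kappa^{-2}$. For the first, they compare the noisy orbit with the clean one. Their admissible noise decays exponentially in the clean hitting time, which is unbounded over initializations.

One might expect this extra condition to be removable, because every observed matrix has a strict-saddle landscape. We show that it is not. A sequence of slightly different observations can transfer expansion between tangent directions until all of them contract.

A heuristic count predicts the threshold. Noise of size $\varepsilon$ can shift diagonal entries by about $n\varepsilon$, and hence Hessian eigenvalues by $n\kappa\varepsilon$ (taking $g=1$). There are about $n^2$ such eigenvalues, so their crossings can connect a range of length $R\approx n^3\kappa\varepsilon$. The contraction available in this range is about $nR^{3/2}$, and it must offset an expansion of $n\kappa^2$. For $n\approx\kappa$ this gives $\varepsilon\approx\kappa^{-8/3}$.

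**Contributions.**

1. **A spurious attractor.** Periodic noise of size $O(g\kappa^{-8/3})$ can trap an open set of initializations (Theorem 3.1).
2. **A limit on the entry theorem.** The initialization-dependent hypothesis in [1, Theorem 4.9] cannot be deleted (Corollary 3.2).
3. **A matching guarantee.** Below $c\,g\kappa^{-8/3}$, almost every initialization enters the stability domain, for every simple spectrum and every noise sequence (Theorem 4.3).

**Scope.** We use the exact Cayley map and a constant step size. The noise is symmetric and does not depend on the initialization.

## 2 Problem Setup and Linearization

### 2.1 Observation Model

Scalar shifts do not affect the iteration, so we drop $\sigma_k^2I$ and write $C$ for the trace-free signal. Its eigenvalues $\lambda_i$ have minimum gap $g>0$. With $\kappa=\|C\|_2/g$, we have $\kappa\ge1/2$ and $n\le4\kappa$. The iteration is

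$$M_{k+1}=M_k\operatorname{Cay}\big(\eta[\tilde A_k,\operatorname{diag}\tilde A_k]\big),\qquad \tilde A_k=M_k^\top(C+E_k)M_k,\tag{1}$$

where $\operatorname{Cay}(X)=(I-X/2)^{-1}(I+X/2)$.

Following [1], put $f(M)=\frac12\|\operatorname{off}(M^\top CM)\|_F^2$ and $L_C=(4\sqrt n+8)\|C\|_2^2$. The certified step sizes are $\eta<1/L_C$. The domain $\mathcal N_{g/2}$ consists of those $M$ for which the diagonal entries of $M^\top CM$ are $g/2$-separated. Unmarked matrix norms are Frobenius norms. The constants in $O(\cdot)$ and $\lesssim$ are absolute.

### 2.2 A Two-Point Identity

For an observation $\tilde C$, put
$$D=\operatorname{diag}(M^\top\tilde CM),\quad H=MDM^\top,\quad G=[\tilde C,H],\quad W=(I-\tfrac\eta2G)^{-1}.$$
One step is $T(M)=\operatorname{Cay}(\eta G)M$.

**Lemma 2.1 (Two-Point Identity).** Given $M_1,M_2\in SO(n)$, define the orthogonal projection $\mathcal PZ=M_1\operatorname{diag}(M_1^\top ZM_2)M_2^\top$ and the operator
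$$\mathcal JX=X+\eta W_1\big(ZH_2-H_1Z+[\tilde C,\mathcal PZ]\big)W_2^\top,\qquad Z=[\tilde C,X].$$
Then $T(M_1)T(M_2)^\top-I=\mathcal J(M_1M_2^\top-I)$.

*Proof.* Let $Y=M_1M_2^\top$ and $Z=[\tilde C,Y]$. Expanding the Cayley factors gives $T(M_1)T(M_2)^\top=Y+\eta W_1(G_1Y-YG_2)W_2^\top$. Moreover,
$$G_1Y-YG_2=ZH_2-H_1Z+[\tilde C,H_1Y-YH_2],$$
and $H_1Y-YH_2=M_1(D_1-D_2)M_2^\top=\mathcal PZ$. ∎

For $M_1=M_2=M$, the operator $\mathcal J$ is the derivative of $T$ on tangent vectors $XM$. Since $\|\mathcal J-I\|_{\rm op}\le8\eta\|\tilde C\|_2^2$, every step of the iterations in our theorems is bi-Lipschitz.

### 2.3 Rates at Block States

A *block state* is a symmetric block-diagonal matrix $A$ whose diagonal is constant on each block. If $M^\top\tilde CM=A$, then $M$ is a fixed point. In the frame of $M$ the derivative is $I+\eta\mathcal L$, where
$$\mathcal LX=[[A,X],\operatorname{diag}A]+[A,\operatorname{diag}[A,X]].$$
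This operator is symmetric on $\mathfrak{so}(n)$. We call its eigenvalues *rates*.

**Lemma 2.2 (Rates).** Let $u,w$ be eigenvectors of different blocks, with eigenvalues $\lambda,\mu$ and block diagonals $d,d'$. Then $u\wedge w$ has rate $-(d-d')(\lambda-\mu)$. The nonzero rates inside a block are twice the nonzero eigenvalues of the graph Laplacian with weights $A_{ij}^2$.

*Proof.* Between blocks, only the first term of $\mathcal L$ acts. Inside a block, only the second acts. It equals $BB^*$, where $Bh=[A,h]$ for diagonal $h$, and $\|Bh\|^2=2\sum_{i<j}A_{ij}^2(h_i-h_j)^2$. ∎

## 3 A Spurious Attractor

**Theorem 3.1 (Periodic Trap).** There is an absolute constant $K$ with the following property. For every sufficiently large $\kappa$ there is a signal with $\|C\|_2/g=\kappa$ such that, for every $0<\eta<1/L_C$, some periodic sequence with
$$\sup_k\|E_k\|_F\le K\,g\,\kappa^{-8/3}$$
gives (1) an exponentially attracting periodic orbit. For all $M_0$ in a nonempty open set and all $k\ge0$,
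$$M_k\notin\mathcal N_{g/2},\qquad f(M_k)\ge\|C\|_F^2/K.$$

*Proof sketch.* We build two saddles between which small noise can steer the iterate. They share their $q$ largest rates, and these have negative sum. For each $p<q$, some symmetry acts with opposite signs on the leading $p$-dimensional volume elements at the two saddles. The intermediate value theorem then gives a closed orbit whose derivative has a prescribed $p\times p$ minor equal to zero. Inserting such orbits nearly equalizes the first $q$ Lyapunov exponents, which makes them all negative. Appendix A gives the full proof.

The entry theorem of [1] has two hypotheses on the effective input bound $\bar U$. One depends on the initialization. The other is the local condition $\bar U\le\bar U_{\rm inv}$, where $\bar U_{\rm inv}=g^2/(64\kappa)$ for the domain $\mathcal N_{g/2}$.

**Corollary 3.2 (Local Stability Does Not Give Entry).** Entry can fail with positive Haar probability when $\bar U=O(\kappa^{-2/3})\,\bar U_{\rm inv}$.

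*Proof.* Apply the bound $\|U_k\|_F\le4\|C\|_2\|E_k\|_F+2\|E_k\|_F^2$ of [1, Theorem 2.1] to Theorem 3.1. ∎

## 4 Global Convergence below the Threshold

Normalize $g=1$ and take $C$ diagonal. For a sufficiently small absolute constant $c$, assume
$$0<\eta\le c/L_C,\qquad \sup_k\|E_k\|_F\le\varepsilon,\qquad 0<\varepsilon\le c\,\kappa^{-8/3}.\tag{2}$$

An *averaging* of $C$ is obtained by partitioning its diagonal entries and replacing each by the mean of its part. Let $\Delta$ be an averaging and $\Delta'$ a rearrangement of its diagonal. A sequence $(M_k,D_k)$ is *$\theta$-frozen at $(\Delta,\Delta')$* if, for all large $k$,
$$\|M_kD_kM_k^\top-\Delta\|_2\le\theta,\qquad\|D_k-\Delta'\|_2\le\theta.\tag{3}$$
For an orbit of (1), we take $D_k=\operatorname{diag}\tilde A_k$.

**Proposition 4.1 (Freezing).** Under (2), every orbit is $K_1\kappa\varepsilon$-frozen, where $K_1$ is absolute.

**Proposition 4.2 (Null Basins).** Under (2), the initializations whose orbits are $K_1\kappa\varepsilon$-frozen with $\Delta\ne C$ form a Haar-null set.

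These are proved in Appendices B and C.

**Theorem 4.3 (Uniform Entry Threshold).** Under (2), for Haar-almost every $M_0$ and all sufficiently large $k$,
$$M_k\in\mathcal N_{g/2},\qquad\|\operatorname{off}(M_k^\top CM_k)\|_2\le2K_1\kappa\varepsilon.$$

*Proof.* Almost every orbit satisfies (3) with $\Delta=C$ and $\theta=K_1\kappa\varepsilon$. Thus $M_k^\top CM_k$ is within $\theta$ of $D_k$, and within $2\theta$ of a rearrangement of $C$. For small $c$ we have $\theta\le1/8$. ∎

By Fubini's theorem, the conclusion also holds almost surely for random noise that obeys (2) and is independent of $M_0$.

## 5 Conclusion and Limitations

For small certified step sizes, the largest noise level that guarantees almost sure entry for all signals with parameters $g,\kappa$ is
$$\boxed{\Theta\big(g\,\kappa^{-8/3}\big).}$$

**Limitations.** The threshold is a worst case over spectra and noise sequences. The constants in the construction are very large, and we estimate neither its period nor the measure of its basin. Theorem 4.3 gives no bound on the entry time. It assumes $\eta\le c/L_C$, whereas the trap exists for every $\eta<1/L_C$.

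## Related Works

**Double-Bracket Flows.** The generator is Wegner's [2], a state-dependent relative of Brockett's [3]. Monotone partial traces, which Appendix B uses, are familiar for such flows; see, for example, [4]. The noisy Cayley iteration and the entry problem come from [1].

**Saddle Avoidance under Perturbations.** Angeli and Praly [5] show that almost global stability survives sufficiently small disturbances when the equilibria are isolated. Here the saddles can form continua, and our question is the size of the admissible disturbance. Muşat and Boumal [6] treat maps with a common fixed point and a common splitting. Their Remark 2.7 gives two $2\times2$ matrices showing that the splitting matters. Qiu et al. [7] treat vanishing step sizes, using a noise-dependent change of variables, as we do in Lemma B.2. Invariant cones are classical, and proving that a basin is null by volume expansion is in the spirit of [8].

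**Equalizing Lyapunov Exponents.** The final step of Appendix A adapts the argument of Bochi–Viana [9] and Bochi–Morris [10], which goes back to Mañé. Those works may perturb derivatives freely within the ambient matrix group. Here every perturbation must come from a symmetric observation and must return the iterate to its starting point. The parity argument supplies such perturbations.

## Appendix A. Proof of Theorem 3.1

### A.1 Gadgets

Let $h_0=10^4$ and $h_{j+1}=\lceil1.001h_j\rceil$. Fix a large index $s$ and put
$$m_*=h_s^2,\qquad\gamma=m_*^{-8/3},\qquad\tau_h=300h^8\gamma,\qquad R=\tau_{h_s}=300m_*^{4/3}.$$
Consecutive intervals $[0.99\tau_{h_j},\tau_{h_j}]$ overlap.

A *gadget* is a pair of block states with the same blocks, called states 0 and 1. A *symmetry* is a signed permutation involution $\Sigma$ that preserves each block and commutes with both states. Its *odd rates* are the rates on $\{X:\Sigma X\Sigma=-X\}$. The gadget *covers* $t$ if it has a symmetry for which

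- $t$ is not an odd rate in either state, and
- the numbers of odd rates above $t$ in the two states have different parity.

A *dimer* is a $2\times2$ block with constant diagonal and distinct eigenvalues. Reflection in one of its eigenvectors $u$ is a signed permutation, whose odd directions are $u\wedge w$ with $w\perp u$. The internal rate of a dimer is the square of its eigenvalue difference.

**Switch.** Take a dimer with eigenvalues $\pm2$ and a $1\times1$ block $x$. Let $x=\tau_{h_0}<1$ in state 0 and $x=-\tau_{h_0}$ in state 1. Reflection in the eigenvector for $2$ has odd rates $16$ and $x(2-x)$. So the switch covers $[-\tau_{h_0},\tau_{h_0}]$.

**Sweepers.** Take the single block $S\otimes Z$, where $Z=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. In state 0, $S=\operatorname{diag}(\alpha,-\beta)$ with $\alpha>\beta>0$. In state 1, $S$ is rotated by $\pi/4$. For $\Sigma=I\otimes Z$, the odd part of the Laplacian is
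$$\begin{pmatrix}2S_{11}^2+S_{12}^2&S_{12}^2\\S_{12}^2&2S_{22}^2+S_{12}^2\end{pmatrix}.$$
The nonzero odd rates are $4\alpha^2,4\beta^2$ in state 0, and $2\alpha^2+2\beta^2,(\alpha-\beta)^2$ in state 1. The only other nonzero rate is $(\alpha+\beta)^2$, in state 1. Hence the sweeper covers
$$\big((\alpha-\beta)^2,\,4\beta^2\big)\cup\big(2\alpha^2+2\beta^2,\,4\alpha^2\big).$$
With $N=100m_*$, the two sweepers $(N+4,N)$ and $(N+3,1)$ together cover $(16,4(N+4)^2)$.

**Ladders.** Fix $h\in\{h_0,\dots,h_s\}$ and a sign $\varsigma$. Put $m=h^2$ and $\xi=h^5\gamma\le1$, so that $\tau:=\tau_h=300h^3\xi$. A ladder consists of cells and probes.

Let $p_1,\dots,p_4$ be the projections onto a Hadamard basis of $\mathbb R^4$. Each has constant diagonal $1/4$. For $1\le i\le3m$, cell $i$ is the block
$$(2d_i+2i)p_1+(2d_i-2i)p_2+b_i(p_3-p_4),\qquad d_i=\big(i-\tfrac{3m+1}2\big)\gamma.$$
Its diagonal is $d_i$. In state 0 take $b_i=10m+1-i$, and in state 1 take $b_i=7m+i$. The $m$ largest values of $b$ thus move from cells with $d_i\le-m\gamma/2$ to cells with $d_i\ge m\gamma/2$.

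The probes are the same in both states. For integers $4h\le a<5h$ and $0\le l<a$, probe $(a,l)$ is a dimer with diagonal $\varsigma\Gamma_a$, where $\Gamma_a=a\xi$. Its upper eigenvalue is determined by
$$\mu_{a,l}\equiv\frac{l+a/h}{a}\pmod1,\qquad\mu_{a,l}\in\frac{\tau}{\Gamma_a}-10m+[2l+1,2l+2).$$
The numbers $\tau/\Gamma_a$ lie in $[60m,75m]$ and are $12h$-separated. It follows that $\mu_{a,l}\in[50m,66m]$. All eigenvalues of the ladder are 1-separated and lie in $[-67m,66m]$.

**Lemma A.1 (Ladder).** The ladder covers $-\varsigma[0.99\tau,\tau]$. In either state, the sum of its rates that are at least $-R$ is at most $O(m^3)$.

*Proof.* **Coverage.** Given $t\in[0.99\tau,\tau]$, choose $a$ and an integer $j$ with
$$|t-(j+a/h)\xi|\le\xi/h=m^2\gamma.$$
Let $l=j\bmod a$ and $\mu=\mu_{a,l}$. Then $\lambda=\mu-(j+a/h)/a$ is an integer, and
$$0\le\lambda+10m\le10h+0.75m+1\le m-1.$$
So $-\lambda$ is one of the $m$ largest values of $b$.

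Reflect in the eigenvector for $\mu$. Its rate with a cell eigenvalue $\lambda'$, in a cell with diagonal $d$, is
$$-\varsigma\Gamma_a(\mu-\lambda')+d(\mu-\lambda').$$
For $\lambda'=\lambda$, the first term is within $m^2\gamma$ of $-\varsigma t$. The second has modulus at least $25m^2\gamma$ and changes sign between the states. So this rate crosses $-\varsigma t$.

For $\lambda'\ne\lambda$, the first term is at distance at least $\Gamma_a-m^2\gamma\ge3m^3\gamma$ from $-\varsigma t$. The second has modulus at most $114m^2\gamma$. These rates stay strictly on one side.

The remaining odd rates are the same in both states. Those with other probes have modulus at most $133mh\xi<0.99\tau$, and the internal rate exceeds $\tau$. This proves coverage.

**Sum.** The rates inside blocks sum to $2\|\operatorname{off}A\|^2=O(m^3)$. The rates between two blocks of sizes $k,k'$ sum to $-kk'(d-d')^2\le0$. It remains to bound the omitted rates, which are below $-R\le-\tau$.

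Only probe–cell rates can be this low. Those involving the cell eigenvalue $\lambda'$ have modulus at most
$$\tau+\Gamma_a(|\lambda'|-10m+20h+1)\le2\tau.$$
Each of the $O(h^2)$ probes therefore contributes $O(h)$ omitted rates. Their total modulus is $O(h^3\tau)=O(m^3)$. ∎

**Ballast.** Take $1\times1$ blocks $1,2,\dots,K_bm_*$ in both states. Their rates in $[-R,0]$ sum to at most $-c'K_bm_*R^{3/2}\le-c'K_bm_*^3$, with $c'>0$ absolute.

### A.2 The Two Saddles

Take the switch, both sweepers, the ballast, and the ladders of all sizes and both signs. Form the direct sum of **two copies** of this collection. Shift the gadgets by scalars so that the convex hulls of their spectra are $2\sqrt R$ apart and the total trace is zero. The norm is $O(m_*)$, because $\sum_jh_j^2=O(m_*)$ and there are $O(\log m_*)$ gadgets.

Given a large $\kappa$, choose $s$ so that $m_*\asymp\kappa$ and this norm is at most $\kappa/2$. Append $1\times1$ blocks $\pm\kappa$. All rates between different gadgets, or involving these two blocks, are below $-R$.

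Let $C$ have its first copy in state 0 and its second in state 1. Let $C^\dagger$ have the opposite states. Then $C$ has gap $1$ and norm $\kappa$. The two matrices have the same list $\rho_1\ge\dots\ge\rho_q$ of rates that are at least $-R$. By Lemma A.1, a large absolute constant $K_b$ ensures
$$\rho_1+\dots+\rho_q<0.\tag{4}$$
Rates inside a gadget are at most the square of its spectral diameter. Together with the sweeper computation, this shows that $\rho_1=4(N+4)^2$ is simple. The gadgets cover all of $[-R,\rho_1)$.

Let $J,J^\dagger$ be the positive definite operators $I+\eta\mathcal L$ at the two states.

**Lemma A.2 (Parity).** For each $1\le p<q$, one of the symmetries above acts by opposite scalar signs on the top eigenspaces of $\wedge^pJ$ and $\wedge^pJ^\dagger$.

*Proof.* Take a symmetry in the first copy that covers $t=(\rho_p+\rho_{p+1})/2$, extended by the identity. Each top eigenspace is spanned by wedges of all eigenvectors with rate above $t$ and, possibly, some with rate $t$. The latter are even. So the sign is the parity of the number of odd rates above $t$. ∎

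### A.3 Loops

A *word* is a finite sequence of observations within $K'\gamma$ of $C$, for a large absolute constant $K'$. A *loop* is a nonempty word whose orbit from $I$ returns to $I$ and satisfies
$$\|\operatorname{diag}(M^\top CM)-\operatorname{diag}C\|\le1/10\tag{5}$$
throughout. Write $J_w$ for the derivative of the loop $w$ at $I$. We specify observations in the frame of this one reference orbit, so they do not depend on the actual initialization.

**Lemma A.3 (Transfer).** There is a loop that passes through a point at which the observation, in the current frame, is $C^\dagger$. Its observations and iterates commute with all the symmetries used above.

*Proof.* Noise of size $O(\gamma)$ changes the state of a switch directly.

A sweeper, or a pair of adjacent ladder cells, has the form $A=A_0+S\otimes Z$ with $S$ of size $2\times2$. For the ladder, $Z=p_3-p_4$. In both cases $Z$ has zero diagonal and $Z^3=Z$. The matrix $A_0$ does not couple the two halves and is scalar on the range of $I\otimes Z^2$. The diagonal constants of the two halves differ by at most $\gamma$. It suffices to rotate $S$ through any prescribed angle, since angle $\pi/2$ transposes adjacent values of $b$.

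Present the two observations
$$A\pm v\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes Z^2$$
in succession. In each, adjust the diagonal so that the second constant minus the first is $\pm v$. Leave all other blocks unchanged. For sufficiently small $v$, the noise is $O(\gamma)$. The two generators are
$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes\big(v^2Z^2\pm vS_{12}Z\big).$$
Their Cayley factors multiply to $O\otimes Z^2+I\otimes(I-Z^2)$, where $O$ is a rotation through
$$2\arctan\tfrac\eta2(v^2+vS_{12})+2\arctan\tfrac\eta2(v^2-vS_{12})>0.$$
This replaces $S$ by $O^\top SO$ and preserves $A_0$ and the diagonal. The angle is continuous in $v$, vanishes at $v=0$, and is bounded below along the rotation for fixed $v\ne0$. So every angle is attained in finitely many steps. Negating the off-diagonal perturbation reverses the rotation, which gives the return to $I$. Condition (5) holds for small $v$, and commutation is clear from the formulas. ∎

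Let $B$ range over block states with the blocks of $C$, and let $V$ range over symmetric matrices that vanish on those blocks. The observations $B+V$ and $B-V$ have opposite generators $\pm[V,\operatorname{diag}B]$. Presented in succession, they return $I$ to $I$. Call the derivative $F(B,V)$. It is real analytic on the whole parameter space.

For $(B,V)$ in a small ball around $(C,0)$, this pair of observations is a loop. Let $\mathcal G_r$ be the set of $p$-th exterior powers of products of $r$ such derivatives. It is connected and invariant under conjugation by our symmetries.

**Lemma A.4 (Spanning).** For large $r$, the set $\mathcal G_r$ spans all endomorphisms of $\wedge^p\mathfrak{so}(n)$.

*Proof.* By analyticity, $\operatorname{span}\mathcal G_1$ contains $\wedge^pF(B,V)$ for all $B,V$. In particular it contains the identity, so the spans of $\mathcal G_r$ increase to an algebra.

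Let $e_{ij}$ be the standard orthonormal basis of $\mathfrak{so}(n)$. Suppose $B+V$ has ones in positions $(i,j),(j,i)$ and zeros elsewhere. Then $F$ multiplies $e_{ij}$ by $(1+4\eta)^2$ and fixes the other basis vectors. Hence the algebra contains every coordinate projection of $\wedge^p\mathfrak{so}(n)$.

Now also put twos in positions $(j,k),(k,j)$. Then $F$ acts only on the plane of $e_{ij},e_{jk}$, as a product of two matrices of the form $I+\eta\begin{pmatrix}4&\pm4\\\pm4&16\end{pmatrix}$. Its off-diagonal entries are nonzero for every choice of the two signs. So the algebra contains each matrix unit that replaces $e_{ij}$ by $e_{jk}$ in a basis wedge. These replacements connect all basis wedges, because the line graph of the complete graph is connected. ∎

**Lemma A.5 (Vanishing Minors).** For $1\le p<q$ and nonzero $x,y\in\wedge^p\mathfrak{so}(n)$, some loop $w$ satisfies $\langle y,\wedge^pJ_w\,x\rangle=0$.

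*Proof.* Suppose not. Consider the loop that presents $C$ for $k$ steps, and the loop of Lemma A.3 with a wait of $k$ steps at $C^\dagger$. After positive normalization, their $p$-th exterior derivatives converge as $k\to\infty$ to nonzero operators $Q_1,Q_2$. By Lemmas A.2 and A.3, the action $\Sigma$ of some symmetry satisfies $\Sigma Q_1=\chi Q_1$ and $Q_2\Sigma=-\chi Q_2$, with $\chi=\pm1$. Define
$$\phi(F_1,F_2,F_3)=\langle y,F_3Q_2F_2Q_1F_1x\rangle\quad\text{on }\mathcal G_r^3.$$
This is a limit of continuous, nowhere vanishing functions on a connected set. Hence it does not take both signs. But replacing $F_2$ by $\Sigma F_2\Sigma$ negates it, so $\phi\equiv0$. Since $\phi$ is multilinear, this contradicts Lemma A.4. ∎

### A.4 Completion of the Proof

For a loop $w$, let $\ell_1\ge\ell_2\ge\cdots$ be the logarithms of the eigenvalue moduli of $J_w$, divided by the length of $w$. They are uniformly bounded. Put $\Lambda_p=\ell_1+\dots+\ell_p$. By (4), the one-step loop $C$ has $\Lambda_q<-b$ for some $b>0$. Among loops with $\Lambda_q<-b$, choose $w$ for which $\sum_{p<q}\Lambda_p$ is within $b/(4q^2)$ of its infimum.

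Suppose $\ell_p-\ell_{p+1}>b/q^2$ for some $p<q$. The dominant eigenvalue of $\wedge^pJ_w$ is then real and simple. Apply Lemma A.5 to its right and left eigenvectors to obtain a loop $w'$. The leading term in $\wedge^p(J_w^kJ_{w'}J_w^k)$ vanishes, so
$$\limsup_k\Lambda_p(w^kw'w^k)\le\Lambda_p(w)-\tfrac12(\ell_p-\ell_{p+1}).$$
For every other index $j$, Gelfand's formula gives $\limsup_k\Lambda_j(w^kw'w^k)\le\Lambda_j(w)$. This contradicts the choice of $w$.

Therefore $\ell_1\le\Lambda_q/q+(q-1)b/q^2<0$. Repeating $w$ makes the orbit of $I$ exponentially attracting, with noise $O(\gamma)=O(\kappa^{-8/3})$.

All sufficiently nearby orbits satisfy (5) forever, with $1/5$ in place of $1/10$. Since $C$ has repeated diagonal entries, they never enter $\mathcal N_{1/2}$. Along them $f=f(I)+O(\kappa^{3/2})$. Finally, the probes of a largest ladder give $f(I)\gtrsim\kappa^3\gtrsim\|C\|^2$. ∎

## Appendix B. Proof of Proposition 4.1

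From now on (2) holds, and $c$ is chosen after all other constants. We write $o(1)$ for a quantity that tends to zero with $c$, uniformly in the other data. In particular, $\eta\sqrt n\,\kappa^2=o(1)$.

### B.1 Persistent Cuts

Let $P,P'$ be orthogonal projections and $z=\|[C,P]\|$. Let $\Pi$ be a diagonal projection nearest to $P$, and put $\rho=\|P-\Pi\|$. Then
$$|\operatorname{tr}C(P'-P)|\le z\|P'-P\|+\kappa\|P'-P\|^2,\tag{6}$$
$$\rho\le\sqrt2z,\qquad z\le2\kappa\rho,\qquad|\operatorname{tr}C(P-\Pi)|\le z\rho+\kappa\rho^3.\tag{7}$$
For (6), the diagonal blocks of $P'-P$ relative to $P$ are, up to sign, those of $(P'-P)^2$. The first bound in (7) follows from
$$\rho^2=\sum_i\min(P_{ii},1-P_{ii})\le2\|\operatorname{off}P\|^2\le2z^2.$$
The second is immediate. The third follows from the identity $2(Y-Y^3)=[\Pi,[\Pi,P]]-[P,[P,\Pi]]$, where $Y=P-\Pi$.

**Lemma B.1 (Persistent Cuts).** There are absolute constants $c_0>0$ and $K_0\ge1$ with the following property. Let $N_k\in SO(n)$, let $D_k$ be diagonal, and put $A_k=N_k^\top CN_k$ and $\Xi_k=[A_k,D_k]$. Let $0<\gamma\le\kappa$ and $u>0$ satisfy $(u/\gamma)^2\le c_0\min(\gamma,\kappa^{-2})$. Suppose that, for all large $k$,
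$$\|D_k-\operatorname{diag}A_k\|_2\le\gamma,\qquad\|N_{k+1}-N_k\operatorname{Cay}(\eta\Xi_k)\|\le\eta u,\qquad\eta\|\Xi_k\|_2\le c_0\sqrt{\gamma/\kappa}.$$
Then $(N_k,D_k)$ is $K_0n\gamma$-frozen.

*Proof.* Let $S_r(k)$ be the sum of the $r$ largest diagonal entries of $A_k$. Put $\bar S_r=\limsup_kS_r(k)$ and $\gamma_r=2\bar S_r-\bar S_{r-1}-\bar S_{r+1}\le2\kappa$. Call $r\in\{1,\dots,n-1\}$ a *cut* if $\gamma_r\ge12\gamma$. Discard an initial segment so that the hypotheses, and $S_j(k)\le\bar S_j+\gamma$ for all $j$, always hold.

Fix a cut $r$. Start at a time when $S_r\ge\bar S_r-\gamma/2$, and let $P_r$ project onto the $r$ leading coordinates at that time. Put
$$\hat P_k=N_kP_rN_k^\top,\quad s_k=\operatorname{tr}C\hat P_k,\quad z_k=\|[A_k,P_r]\|,\quad x_k=\|[\Xi_k,P_r]\|.$$
As long as $s_k\ge\bar S_r-\gamma$, the entries $d_i$ of $D_k$ satisfy $\gamma_r/2\le d_i-d_j\le4\kappa$ for $i$ inside $P_r$ and $j$ outside it. Indeed, $(A_k)_{ii}\ge s_k-S_{r-1}(k)$ and $(A_k)_{jj}\le S_{r+1}(k)-s_k$. We work under this condition and show in Step 2 that it persists.

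**Step 1 (One step).** Let
$$e_k=\operatorname{tr}P_r[A_k,\Xi_k]=2\sum_{i\text{ in},\,j\text{ out}}(d_i-d_j)(A_k)_{ij}^2.$$
With $\beta=\sqrt{\gamma_r/(8\kappa)}$, we have
$$e_k\ge\max\{\gamma_rz_k^2/2,\ x_k^2/(4\kappa),\ \beta x_kz_k\}.$$
An exact Cayley step adds $\eta[W^\top A_kW,\Xi_k]$ to $A_k$, where $W=(I-\eta\Xi_k/2)^{-1}$. Also,
$$\|[W^\top A_kW-A_k,P_r]\|\lesssim\eta\|\Xi_k\|_2z_k+\eta\kappa x_k.$$
So the exact step increases $s_k$ by at least $\frac34\eta e_k$. It moves $\hat P_k$ by at most $\eta x_k$ and at most doubles $z_k$. The error in the step moves $\hat P_k$ by at most a further $2\eta u$. By (6),
$$s_{k+1}-s_k\ge\tfrac34\eta e_k-4\eta uz_k-4\kappa\eta^2u^2.$$

Put $z_*=64u/\gamma_r$. The hypothesis on $u$ gives $z_*^2\lesssim c_0\min(\gamma,\kappa^{-2},\beta)$. Every step satisfies
$$\|\hat P_{k+1}-\hat P_k\|\le5\eta\kappa\max(z_k,z_*),\qquad z_{k+1}\le2\max(z_k,z_*).\tag{8}$$
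Call $k$ *quiet* if $z_k<z_*$. Let $\rho_k$ be the distance from $\hat P_k$ to the diagonal projections. At a non-quiet time, $\|\hat P_{k+1}-\hat P_k\|\le2\eta x_k$, and so (7) gives
$$s_{k+1}-s_k\ge\tfrac12\eta e_k\gtrsim\beta\,|\rho_{k+1}^2-\rho_k^2|.\tag{9}$$
At a quiet time with nearest diagonal projection $\Pi$, (7) and (8) show that $s_k$ and $s_{k+1}$ both equal $\operatorname{tr}C\Pi+O(z_*^2)$.

**Step 2 (Persistence).** Consider consecutive quiet times with nearest projections $\Pi$ and $\Pi'$. Summing (9) between them gives
$$\beta\max_k\rho_k^2\lesssim\operatorname{tr}C\Pi'-\operatorname{tr}C\Pi+O(z_*^2).\tag{10}$$
If $\Pi'\ne\Pi$, then (7) and (8) force $\max_k\rho_k\ge1/4$. For small $c_0$ it follows that $\operatorname{tr}C\Pi'>\operatorname{tr}C\Pi$.

Consequently $s_k$ never falls more than $O(z_*^2)\le\gamma/2$ below its starting value. By induction, $s_k\ge\bar S_r-\gamma$ forever.

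Quiet times recur, since each non-quiet step increases $s_k$ by at least $\eta\gamma_rz_*^2/4$. Their nearest projection is eventually a constant $\Pi_r$. By (9) and (10), for large $k$,
$$|s_k-\operatorname{tr}C\Pi_r|\le\gamma,\qquad\|\hat P_k-\Pi_r\|\le O(z_*/\sqrt\beta)\le\gamma/\gamma_r.\tag{11}$$

**Step 3 (Assembly).** List the cuts as $r_1<r_2<\cdots$ and add the endpoints $0$ and $n$. The projections $P_{r_a}$ are nested. By (11), the $\Pi_{r_a}$ are also nested and have the same ranks. Let $\mu_a$ be the mean of $C$ on $\Pi_{r_a}-\Pi_{r_{a-1}}$, and put
$$\Delta=\sum_a\mu_a(\Pi_{r_a}-\Pi_{r_{a-1}}),\qquad\Delta'=\sum_a\mu_a(P_{r_a}-P_{r_{a-1}}).$$
The diagonal entries of $A_k$ between consecutive cuts $r<r'$ lie in
$$[\bar S_{r'}-\bar S_{r'-1}-2\gamma,\ \bar S_{r+1}-\bar S_r+2\gamma].$$
This interval has length at most $12\gamma(r'-r)$. By (11), the mean of these entries is within $2\gamma$ of the corresponding $\mu_a$. Hence
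$$\|D_k-\Delta'\|_2\lesssim n\gamma,\qquad|\mu_a-\mu_{a+1}|\le\gamma_{r_a}+O\big(\gamma(r_{a+1}-r_{a-1})\big).$$
Summation by parts and (11) now give
$$\|N_k\Delta'N_k^\top-\Delta\|_2\le\sum_a|\mu_a-\mu_{a+1}|\,\gamma/\gamma_{r_a}\lesssim n\gamma.\qquad∎$$

### B.2 Removing the Fast Response

**Lemma B.2 (Halving).** For a large absolute constant $K_1$, let $K_1\kappa\varepsilon\le\theta\le2\kappa$. Suppose an orbit eventually satisfies $\|H_k-\Delta\|_2\le\theta$ for an averaging $\Delta=\operatorname{diag}(d_i)$. Then it is $\theta/2$-frozen, possibly at another averaging.

*Proof.* Put $\ell=\log^2(1/\varepsilon)$. Since $\kappa^2\le\varepsilon^{-3/4}$, we have $\ell^4\kappa^2\varepsilon=o(1)$.

**Step 1 (Moving frame).** Call $(i,j)$ *fast* if $|d_i-d_j|\ge\ell\theta$. On fast entries, take a bounded solution of
$$Y_{k+1}=Y_k+\eta r(E_k+Y_k),\qquad r=-(\lambda_i-\lambda_j)(d_i-d_j).$$
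Explicitly, entry by entry,
$$Y_k=\sum_{t<k}\eta r(1+\eta r)^{k-1-t}E_t\quad(r<0),\qquad Y_k=-\sum_{t\ge k}\eta r(1+\eta r)^{k-1-t}E_t\quad(r>0).$$
Set the other entries to zero, and define the skew-symmetric matrix $X_k$ by $[C,X_k]=Y_k$.

Group the fast entries by the sign of $r$ and the dyadic sizes of $|\lambda_i-\lambda_j|$ and $|d_i-d_j|$. There are $O(\ell)$ groups. Within a group, the convolution weights are dominated by one sequence with sum $O(1)$. So each group contributes $O(\varepsilon)$ to $\|Y_k\|$. Therefore
$$\|X_k\|\le\|Y_k\|\lesssim\ell\varepsilon,\qquad\|[X_k,\Delta]\|\lesssim\kappa\varepsilon,$$
where the second sum over groups is geometric.

Put $F_k=E_k+Y_k$. Then $X_{k+1}-X_k=\eta V_k$, where $V_k$ is the fast part of $[F_k,\Delta]$ and $\|V_k\|\lesssim\kappa\ell\varepsilon$. Let $N_k=e^{-X_k}M_k$ and $H_k^\circ=N_kD_kN_k^\top$. For large $K_1$,
$$\|H_k^\circ-H_k\|\le\|[X_k,H_k]\|\le O(\kappa\varepsilon+\ell\varepsilon\theta)\le\theta/4.\tag{12}$$

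**Step 2 (Diagonal error).** Taylor's formula gives
$$e^{-X_k}(C+E_k)e^{X_k}=C+F_k+O(\ell^2\varepsilon^2).$$
Write $Y_k=[\Delta,Y']$ with $\|Y'\|\lesssim\varepsilon/\theta$. The matrix $N_k^\top[H_k^\circ,Y']N_k$ has zero diagonal, and $\|H_k^\circ-\Delta\|_2\le2\theta$. Hence $\|D_k-\operatorname{diag}(N_k^\top CN_k)\|_2\lesssim\varepsilon$.

**Step 3 (Step error).** The non-fast part of $[F_k,\Delta]$ has norm at most $\ell\theta\varepsilon$. Using $\kappa\varepsilon\le\theta$, we obtain
$$e^{-X_k}G_ke^{X_k}=[C,H_k^\circ]+V_k+O(\ell^2\varepsilon\theta),$$
$$e^{-X_{k+1}}e^{X_k}=I-\eta V_k+O(\eta\ell^2\varepsilon\theta).$$
Also $\|[C,H_k^\circ]\|_2\lesssim\kappa\theta$. Apply the identity
$$\operatorname{Cay}X-\operatorname{Cay}Y=(I-X/2)^{-1}(X-Y)(I-Y/2)^{-1}.$$
The two terms $\pm\eta V_k$ in the update of $N_k$ cancel, up to $O(\eta^2\kappa\ell\theta\|V_k\|)$. Thus
$$\|N_{k+1}-\operatorname{Cay}(\eta[C,H_k^\circ])N_k\|\le\eta u,\qquad u=O(\ell^2\varepsilon\theta).$$

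**Step 4 (Conclusion).** Apply Lemma B.1 with $\gamma=\theta/(4K_0n)$. For large $K_1$, this exceeds both $\varepsilon$ and the error in Step 2. Next,
$$(u/\gamma)^2\lesssim\ell^4\kappa^2\varepsilon^2=o(1)\,\varepsilon,\qquad\varepsilon\le\min(\gamma,\kappa^{-2}).$$
Finally, $\eta\kappa\theta=o(1)\sqrt{\gamma/\kappa}$, because $\eta\sqrt n\kappa^2=o(1)$ and $\theta\le2\kappa$. So $(N_k,D_k)$ is $\theta/4$-frozen, and (12) finishes the proof. ∎

Every orbit satisfies the hypothesis of Lemma B.2 with $\Delta=0$ and $\theta=2\kappa$. Finitely many halvings prove Proposition 4.1.

## Appendix C. Proof of Proposition 4.2

Fix $(\Delta,\Delta')$ with $\Delta=\operatorname{diag}(d_i)\ne C$. Let $\theta=K_1\kappa\varepsilon=o(1)\kappa^{-5/3}$, and write
$$\lambda_{ij}=\lambda_i-\lambda_j,\quad d_{ij}=d_i-d_j,\quad r_{ij}=-\lambda_{ij}d_{ij},\quad\Phi=\|C-\Delta\|^2\in[\tfrac12,4\kappa^3].$$
Put $v=\max(1,\sqrt{\Phi/\kappa})\le2\kappa$ and $\omega=\sqrt{\kappa v}$. Define the tolerances
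$$w_{ij}=\theta(\omega+\lambda_{ij}^2/\omega).$$

### C.1 A Gap among the Rates

**Lemma C.1 (Gap).** For any fixed $K_2$ and sufficiently small $c$, there is $0<R\lesssim\kappa^2$ such that:

1. $|r_{ij}+R|\ge K_2w_{ij}$ for all $i,j$, including $i=j$.
2. Only $O(\Phi)$ pairs $i<j$ have $r_{ij}>-R$.
3. If $r_{ij}<-R$, then $\theta^2(\lambda_{ij}/d_{ij})^2\le o(1)\min(w_{ij},\Phi/n)$.
4. $\sum_{i<j,\ r_{ij}>-R}(r_{ij}-2\eta r_{ij}^2)\ge-\Phi/4$.

*Proof.* Let $R_0=c_1v^{4/3}$, where $c_1<1/16$ is a small absolute constant. Put $y_i=\max(|\lambda_i-d_i|,\sqrt{R_0})$. Call a pair $i\ne j$ *near* if $|\lambda_{ij}|\le4\max(y_i,y_j)$. Every other pair $i\ne j$ satisfies
$$d_{ij}/\lambda_{ij}\ge1/2,\qquad r_{ij}\le-\lambda_{ij}^2/2\le-8R_0.\tag{13}$$

Only indices with $y_i\ge1/4$ create near pairs, and each creates at most $8y_i$. Over these indices, $\sum y_i^2\lesssim\Phi$. Indeed, $R_0\ge1/16$ forces $v>1$, and then $nR_0\lesssim\Phi$. It follows that
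$$\#\{\text{near pairs}\}\lesssim\min(\Phi,\kappa v),\qquad\sum_{\rm near}\lambda_{ij}^2\lesssim\kappa\Phi\le\kappa^2v^2.$$
Therefore
$$\sum_{\rm near}w_{ij}\lesssim\theta(\kappa v)^{3/2}\lesssim\theta\kappa^{5/3}v^{4/3}=o(1)R_0.$$
This is the estimate that requires the exponent $8/3$. It shows that some $R\in[R_0,2R_0]$ satisfies item 1 for all near pairs. For the other pairs and for $i=j$, item 1 follows from (13), since $\theta\omega$ and $\theta/\omega$ are $o(1)$. Item 2 follows from (13) and the count of near pairs.

For item 3, a pair that is not near has $(\lambda_{ij}/d_{ij})^2\le4$. A near pair with $r_{ij}<-R$ has
$$(\lambda_{ij}/d_{ij})^2=\lambda_{ij}^4/r_{ij}^2\lesssim\Phi\lambda_{ij}^2/R_0^2.$$
Both claims follow, because $\theta\Phi\omega/R_0^2\le\theta\kappa^{3/2}/c_1^2=o(1)$ and $\theta^2\kappa^3=o(1)$.

For item 4, the terms with $r_{ij}\ge0$ are nonnegative, and the others are at least $-2R$. If $v=1$, item 2 bounds the sum below by $-O(c_1\Phi)$. If $v>1$, then $\kappa R^{3/2}\lesssim c_1^{3/2}\Phi$, so it suffices to prove the lower bound $-O(\kappa R^{3/2})$.

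Consider the pairs joining two parts of the averaging, of sizes $k,k'$, whose means differ by $\Gamma>0$. Call a pair *small* if $|r_{ij}|<R$.

If $\Gamma^2>R/4$, small pairs have $|\lambda_{ij}|<2\sqrt R$. Over all parts there are at most $2n\sqrt R$ such pairs, so they contribute at least $-4nR^{3/2}$.

Suppose $\Gamma^2\le R/4$. Let $N_0$ count the small pairs, and let $S=\sum_{r_{ij}<-R}|r_{ij}|$. All $kk'$ rates sum to $-\Gamma^2kk'$. So the positive rates sum to at most $RN_0+S$, and $kk'\le2N_0+2S/R$. Hence
$$\sum_{r_{ij}>-R}r_{ij}=S-\Gamma^2kk'\ge S/2-2\Gamma^2N_0,\qquad\sum_{r_{ij}>-R}r_{ij}^2\le\kappa\sqrt R\,(2RN_0+S).$$
The contribution is therefore at least $-N_0(2\Gamma^2+4\eta\kappa R^{3/2})$. A small pair has $\Gamma^2\le\min(R,R^2/\lambda_{ij}^2)$, and for each $i$ these minima sum over $j$ to at most $4R^{3/2}$. Since $\eta\kappa n^2\lesssim\kappa$, the total is at least $-O(\kappa R^{3/2})$. ∎

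### C.2 An Invariant Cone with Expanding Volume

Split $X\in\mathbb R^{n\times n}$ as $X_u+X_s$, where $X_s$ keeps the entries with $r_{ij}<-R$. Put $Q(X)=\|X_u\|^2-\|X_s\|^2$. Let $\mathfrak u=\{X\in\mathfrak{so}(n):X_s=0\}$ and $p=\dim\mathfrak u$. Then $1\le p\lesssim\Phi$.

**Lemma C.2 (Cone and Volume).** Suppose $M_1,M_2$ satisfy (3) at the same time. Then the operator $\mathcal J$ of Lemma 2.1 preserves the cone $\{Q\ge0\}$. If $M_1=M_2$, it expands every tangent $p$-plane in the cone by at least $e^{\eta\Phi}$, with volume measured after projection onto $\mathfrak u$.

*Proof.* Let $\mathcal CX=[C,X]$, let $\mathcal B=\mathcal P\mathcal C$, and let $\mathcal R$ multiply entry $(i,j)$ by $r_{ij}$. Since $\|G_i\|_2\lesssim\kappa\theta$ and $\kappa\varepsilon\le\theta$, Lemma 2.1 gives
$$\mathcal J=I+\eta(\mathcal R+\mathcal B^*\mathcal B+\mathcal E),\qquad\|\mathcal EX\|\lesssim\theta(\|X\|+\|\mathcal CX\|).$$
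Write $\mathcal CX_s=[\Delta,V]$, where $V_{ij}=(X_s)_{ij}\lambda_{ij}/d_{ij}$ on the support of $X_s$ and $V_{ij}=0$ elsewhere. We have
$$\mathcal P(H_1V-VH_2)=M_1(D_1-D_2)\operatorname{diag}(M_1^\top VM_2)M_2^\top.$$
Together with (3), this yields
$$\|\mathcal BX_s\|\lesssim\theta\|V\|.\tag{14}$$

**Cone.** Put $a=\sum|r_{ij}+R|X_{ij}^2$, $b=\|\mathcal BX_u\|^2$ and $e=\sum w_{ij}X_{ij}^2\le a/K_2$. Then $\|X\|\|\mathcal EX\|\lesssim e$. By (14) and Lemma C.1(3), also $\|\mathcal BX_s\|^2\lesssim e$. Write $\mathcal J=(1-\eta R)I+\eta\mathcal S$. Then
$$\langle X_u-X_s,\mathcal SX\rangle\ge a+b-O(e),\qquad\|\mathcal SX\|^2\lesssim\kappa^2(a+b+e).$$
Choose $K_2$ large. Since $\eta\kappa^2=o(1)$,
$$Q(\mathcal JX)-(1-\eta R)^2Q(X)\ge2\eta(1-\eta R)\langle X_u-X_s,\mathcal SX\rangle-\eta^2\|\mathcal SX\|^2\ge0.$$

**Volume.** A tangent $p$-plane in the cone is the graph of a map $\Psi$ on $\mathfrak u$ with $\|\Psi\|_{\rm op}\le1$. The induced map on $\mathfrak u$ is $I+\eta(\mathcal R|_{\mathfrak u}+\mathcal W)$, where
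$$\mathcal W=\mathcal B_u^*\mathcal B_u+\mathcal B_u^*\mathcal B_s\Psi+\pi_u\mathcal E(I+\Psi).$$
Here $\mathcal B_u,\mathcal B_s$ are the restrictions of $\mathcal B$ to the two summands of $\mathfrak{so}(n)$, and $\pi_u$ projects onto $\mathfrak u$.

Let $m_i$ be the columns of $M=M_1$. By (3),
$$\|\mathcal B\|_{\rm HS}^2=\sum_i\|[C,m_im_i^\top]\|^2=2\|\operatorname{off}(M^\top CM)\|^2=(2+o(1))\Phi.$$
Since $\mathcal B$ has rank at most $n$, (14) and Lemma C.1(3) give $\|\mathcal B_s\|_{\rm HS}^2=o(1)\Phi$. The last term of $\mathcal W$ has trace norm $O(p\theta\kappa)=o(1)\Phi$. Therefore
$$\operatorname{tr}\mathcal W=(2+o(1))\Phi,\qquad\|\mathcal W\|_{\rm HS}^2\lesssim\kappa^2\Phi.$$
For $\|S\|_{\rm op}\le1/2$ we have $\log|\det(I+S)|\ge\operatorname{tr}S-\|S\|_{\rm HS}^2$. With Lemma C.1(4), the logarithm of the volume factor is at least $\eta(7/4-o(1))\Phi\ge\eta\Phi$. ∎

### C.3 Completion of the Proof

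Fix $k_0$. Let $\mathcal Z$ be the compact set of states at time $k_0$ whose orbits satisfy (3) for all $k\ge k_0$, and suppose it has positive measure. By Fubini's theorem, some arbitrarily small disc
$$\{e^XM_\circ:X\in\mathfrak u,\ \|X\|<r\}$$
meets $\mathcal Z$ in a set of positive $p$-dimensional Hausdorff measure. For small $r$, the tangent planes of the disc lie in the cone, and so does $M_1M_2^\top-I$ for any two of its points.

Let $\mathcal Z_k$ be the image of this intersection at time $k$. By Lemma C.2, both cone conditions persist on $\mathcal Z_k$. The steps are injective, so the area formula and Lemma C.2 give $\mathcal H^p(\mathcal Z_k)\to\infty$.

On the other hand, cover $SO(n)$ by finitely many sufficiently small balls with centers $M_a$. On the part of $\mathcal Z_k$ in one ball, the pairwise cone condition shows that $M\mapsto\pi_u\operatorname{skew}(MM_a^\top)$ has a 2-Lipschitz inverse. Its image lies in a fixed bounded subset of $\mathfrak u$. So $\mathcal H^p(\mathcal Z_k)$ is bounded uniformly in $k$, a contradiction.

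Hence $\mathcal Z$ is null. Its preimage at time $0$ is null as well, because the steps are bi-Lipschitz. Taking the union over $k_0$ and the finitely many pairs $(\Delta,\Delta')$ proves Proposition 4.2. ∎
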